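\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short justification of double-block sampling\\ in particle rolling MCMC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given that the double-block sampler of Awaya and Omori targets the correct posterior distributions and has unbiased incremental weights. The proof is one induction: if the index of the retained particle is distributed according to the weights, its child is an ordinary particle, and importance weighting of that child restores the hypothesis. The forward and backward samplers are this induction step read in opposite directions. Neither an unconditional particle filter nor a product of likelihood estimates is needed. The argument also identifies the exact support condition for the backward sampler, and compares the incremental weights in convex order with those of the simple and idealised samplers.
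\end{abstract}

\section{Introduction}
State space models for economic time series are often fitted on a rolling window, so that the estimates can follow structural change. Each move of the window adds one observation and removes another. Awaya and Omori (2017), hereafter AO, track the resulting posterior distributions with weighted particles. To limit weight degeneracy they refresh a block of states at each end of the window, combining block sampling (Doucet et al., 2006) with the conditional sequential Monte Carlo (SMC) update of Andrieu et al.\ (2010). Their main result, stated as their Propositions 5.1--5.5, is that this double-block sampler is valid for every block length and every number of candidates.

The established route to such a result is a global identity, which says that conditional SMC around a posterior draw is an ordinary particle filter reweighted by the product of all its likelihood estimates. It goes back to Andrieu et al.\ (2010); see also Chopin and Singh (2015). It is the duality formula of Del Moral et al.\ (2014) and Cardoso et al.\ (2022), and it underlies the concise validity proofs of Finke et al.\ (2026). To follow this route, one introduces the ordinary filter, compares its law with that of conditional SMC along a whole lineage, applies the resulting identity at two time horizons, and cancels all the likelihood estimates but one. AO carry this out once for each end of the window.

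We obtain the one surviving factor directly. We compare two runs of the \emph{same} conditional SMC algorithm, whose input paths have laws that differ by a single importance weight. The laws of the two runs then differ by that weight, with nothing to compute. It remains to see that in one of the runs the last generation is an independent sample, and this follows from the same comparison one generation earlier. The argument is Lemma \ref{lem}, and each of AO's propositions follows from it in a few lines. No result on particle methods is assumed.

The ingredients have precedents. Changing measure along a marked line of descent is the spine technique for branching processes (Lyons et al., 1995). Finke (2015) treats particle methods as importance sampling with one sample point, and Finke et al.\ (2026, Propositions 1 and 4) analyse a single resampling step in this way; this is the closest argument we know. The recursion between consecutive extended targets appears in SMC$^2$ (Chopin et al., 2013, 2015), where the targets are defined through the ordinary filter and their link with conditional SMC comes from the global identity. Indeed, iterating our lemma recovers that identity. What we contribute is therefore the direct derivation, together with the consequences mentioned in the abstract.

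Section 2 puts the two ends of the window in a common form, and Section 3 describes the sampler. Section 4 gives two examples in which the original formulation needs correction. The propositions are stated in Section 5, with AO's numbering, and Section 6 concludes. All proofs are in Appendix A.

\section{Rolling-window estimation in general state space models}
\subsection{The model}
Let $x_t$ be the state, $y_t$ the observation and $\theta$ the parameter, with prior $p(\theta)$. Densities are taken with respect to fixed $\sigma$-finite measures, and identities between them hold almost everywhere. The state has transition density $f_\theta(x'\mid x)$, stationary density $\mu_\theta$, and reversed transition density $b_\theta$, so that
\[
\mu_\theta(x)f_\theta(x'\mid x)=\mu_\theta(x')b_\theta(x\mid x').
\]
To allow for leverage, $y_t$ and $x_{t+1}$ may be dependent given $x_t$. Their joint density has the two factorizations
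\[
g_\theta(y\mid x)f_\theta(x'\mid x,y)=f_\theta(x'\mid x)g_\theta(y\mid x,x').
\]
The posterior density on the window $[s,t]$ is
\begin{equation}\label{post}
\pi(x_{s:t},\theta\mid y_{s:t})
=\frac{p(\theta)\mu_\theta(x_s)g_\theta(y_s\mid x_s)}{p(y_{s:t})}
\prod_{\tau=s+1}^t f_\theta(x_\tau\mid x_{\tau-1},y_{\tau-1})g_\theta(y_\tau\mid x_\tau),
\end{equation}
where all marginal likelihoods are taken to be positive and finite. The forward step moves from the window $[s-1,t-1]$ to $[s-1,t]$. The backward step moves from $[s-1,t]$ to $[s,t]$.

\subsection{A common form for the two blocks}
Fix $1\le K\le t-s$ and put $n=K+1$. Let $z$ collect the variables that a step leaves unchanged. Write $u_1,\dots,u_n$ for the states of the block, ordered from the interior of the window to its edge, and put $u_0=z$. We use the following dictionary.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}\hline
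 & Forward: $\tau=t-n+j$ & Backward: $\tau=s+K-j$\\ \hline
$z$ & $(x_{s-1:t-K-1},\theta)$ & $(x_{s+K:t},\theta)$\\
$u_j$ & $x_\tau$ & $x_\tau$\\
$\pi_j(z,u_{1:j})$ & $\pi(x_{s-1:\tau},\theta\mid y_{s-1:\tau})$ & $\pi(x_{\tau:t},\theta\mid y_{\tau:t})$\\
$\gamma_j(u_{j-1},u_j)$ & $f_\theta(x_\tau\mid x_{\tau-1},y_{\tau-1})g_\theta(y_\tau\mid x_\tau)$ & $b_\theta(x_\tau\mid x_{\tau+1})g_\theta(y_\tau\mid x_\tau,x_{\tau+1})$\\
$c_j$ & $p(y_\tau\mid y_{s-1:\tau-1})$ & $p(y_\tau\mid y_{\tau+1:t})$\\
$\ell(z)$ & $p(y_t\mid x_{t-K-1},y_{s-1:t-1},\theta)$ & $p(y_{s-1}\mid x_{s+K},y_{s:t},\theta)$\\ \hline
\end{tabular}
\end{center}

\noindent
The dependence of $\gamma_j$ on $\theta$ and the data is suppressed. In both columns,
\begin{equation}\label{rec}
\pi_j(z,u_{1:j})=\pi_{j-1}(z,u_{1:j-1})\,\frac{\gamma_j(u_{j-1},u_j)}{c_j},\qquad j=1,\dots,n.
\end{equation}
In the forward column this is immediate from \eqref{post}. In the backward column, extending the window to the left replaces the factor $\mu_\theta(x_{\tau+1})$ in \eqref{post} by
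\[
\mu_\theta(x_\tau)g_\theta(y_\tau\mid x_\tau)f_\theta(x_{\tau+1}\mid x_\tau,y_\tau)
=\mu_\theta(x_{\tau+1})\,\gamma_j(u_{j-1},u_j).
\]
Bayes' theorem and the Markov property give, for the marginal densities of $z$,
\begin{equation}\label{bayes}
c_n\,\pi_n(z)=\ell(z)\,\pi_{n-1}(z).
\end{equation}
The forward step must take $\pi_{n-1}$ to $\pi_n$, and the backward step must take $\pi_n$ to $\pi_{n-1}$.

\section{Double-block sampler}
\subsection{Conditional SMC update}
Fix $M\ge1$ and proposal densities $q_j(u_{j-1},u_j)$ for $u_j$. They may depend on $\theta$ and the data, and are positive wherever $\gamma_j$ is. Put $v_j=\gamma_j/q_j$, with $0/0=0$.

Generation $j$ is a list $G_j=(a_{j-1}^m,u_j^m)_{m=1}^M$ of parent indices and states. We call $C_j=(z,G_1,\dots,G_j)$ the \emph{cloud}, and set
\[
v_j^m=v_j\bigl(u_{j-1}^{a_{j-1}^m},u_j^m\bigr),\qquad
\hat p_j=\frac1M\sum_{m=1}^Mv_j^m,\qquad
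V_j^m=\frac{v_j^m}{M\hat p_j},
\]
with $V_j^m=1/M$ if $\hat p_j=0$. Generation $0$ is the single particle $u_0^1=z$, with $V_0^1=1$ and $k_0=1$. The \emph{lineage} of a particle is the path, including $z$, found by following its parent indices.

An \emph{offspring} of $C_{j-1}$ is a pair $(a,u)$ obtained by drawing $a\sim V_{j-1}$ and then $u\sim q_j(u_{j-1}^a,\cdot)$. Let $R_j(G_j\mid C_{j-1})$ be the density of $M$ independent offspring.

Given a path $(z,U_{1:j})$, the conditional SMC update does the following for $i=1,\dots,j$.
\begin{enumerate}
\item[(a)] Draw $k_i$ uniformly from $\{1,\dots,M\}$ and put $(k_{i-1},U_i)$ in position $k_i$ of $G_i$.
\item[(b)] Fill the other positions with independent offspring of $C_{i-1}$.
\end{enumerate}
The input path is thus the lineage of $k_j$. We consider two densities for the output $(C_j,k_j)$:
\[
P_j\ \text{ when the path has density }\pi_j,\qquad
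Q_j\ \text{ when the path has density }\pi_{j-1}q_j.
\]
The same letters denote their marginals, conditionals and laws. By definition,
\begin{equation}\label{lineage}
\text{under $P_j$, the lineage of $k_j$ has density $\pi_j$.}
\end{equation}

\subsection{Forward block sampling (Step 1)}
The input is $(z,U_{1:n-1})\sim\pi_{n-1}$.
\begin{enumerate}
\item Draw $U_n\sim q_n(U_{n-1},\cdot)$ and run the conditional SMC update with $k_n$ set to $1$. This gives $C_n\sim Q_n(\cdot\mid k_n=1)$.
\item Draw $k_n^*\sim V_n$ and return its lineage, with incremental weight $\hat p_n$.
\end{enumerate}

\subsection{Backward block sampling (Step 2)}
The input is $(z,U_{1:n})\sim\pi_n$.
\begin{enumerate}
\item Run the conditional SMC update. This gives $(C_n,k_n)\sim P_n$.
\item Draw $k_{n-1}^*\sim V_{n-1}$ and return its lineage, with incremental weight $\hat p_n^{-1}$, read as $0$ if $\hat p_n=0$.
\end{enumerate}
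For this step only, we need the support condition
\begin{equation}\tag{S}\label{S}
v_n(U_{n-1},U_n)>0\quad\text{almost surely when }(z,U_{1:n})\sim\pi_{n-1}q_n.
\end{equation}
It holds whenever the model densities are positive, as in both of AO's applications. AO do not state it, but we shall prove that their conclusions for the backward step hold if and only if it is satisfied.

\subsection{Particle simulation smoother}
Let $r=n$ in Step 1 and $r=n-1$ in Step 2. Instead of returning the lineage of $k_r^*$, one may draw $k_j^*=m$ with probability proportional to
\begin{equation}\label{smooth}
V_j^m\,\gamma_{j+1}\bigl(u_j^m,u_{j+1}^{k_{j+1}^*}\bigr),\qquad j=r-1,\dots,1,
\end{equation}
and return $(z,u_1^{k_1^*},\dots,u_r^{k_r^*})$ with the same weight. This is the backward sampling of Whiteley (2010). A draw of weight zero may be completed arbitrarily.

\begin{remark}
Taking the input to be an exact posterior draw loses no generality. In practice the input $X$ carries a weight $W$, and $E[Wh(X)]$ is proportional to the posterior mean of $h$ for all $h\ge0$. Take $h(X)$ to be the conditional mean, given $X$, of the incremental weight times a test function of the output. The statements below on weighted output laws then carry over.
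\end{remark}

\section{Illustrative examples}
In both examples there is no parameter, and the states are a priori independent and uniform on $\{0,1\}$. The proofs do not depend on this section.

\subsection{A model with a vanishing likelihood}
Let $y_\tau=x_\tau$ and use uniform proposals, so that $c_n=1/2$ and \eqref{S} fails. In the last generation of Step 2 the retained particle has weight $1$, and the other weights sum to $B\sim\mathrm{Bin}(M-1,1/2)$. Hence
\[
E[\hat p_n^{-1}]=E\Bigl[\frac{M}{1+B}\Bigr]=2(1-2^{-M})<c_n^{-1}.
\]
The convention for $\hat p_n=0$ does not remove this bias, since that event never occurs in Step 2.

\subsection{A model with leverage}\label{leverage}
For Step 2, the smoothing probabilities printed by AO contain only the factor $b_\theta$ of $\gamma_{j+1}$. They agree with \eqref{smooth} when $g_\theta(y\mid x,x')$ does not depend on $x'$, but in general the factor $g_\theta$ is needed.

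Let $y_\tau$ be binary, with $g(1\mid x,x')=3/4$ if $x=x'$ and $1/4$ otherwise, and suppose that every observation equals $1$. The posterior probability that $x_s=x_{s+1}$ is $3/4$. Take $K=2$ and $q_j=2\gamma_j$. Then all weights are constant, and each particle independently copies its parent with probability $3/4$. Without the factor $g$, the smoother chooses $k_1^*$ uniformly. With probability $1/M$ it chooses the parent of $k_2^*$. Otherwise the two chosen particles are three edges apart in the genealogy, and agree with probability $(1+2^{-3})/2=9/16$. The output therefore has $x_s=x_{s+1}$ with probability $9/16+3/(16M)$, which is incorrect for every $M\ge2$.

\section{Theoretical justification}
For each step, AO's artificial target is the density of everything simulated before smoothing, multiplied by the incremental weight and a constant. The step is valid if the returned path has the required posterior density under this target.

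\subsection{Forward block sampling}
\noindent{\it Artificial target and its marginal.} In our notation the target of Step 1 is
\begin{equation}\label{hat}
\hat\pi(C_n,k_n^*)=Q_n(C_n\mid k_n=1)\,V_n^{k_n^*}\,\frac{\hat p_n}{c_n}.
\end{equation}

\begin{prop}\label{p1}
We have $\hat\pi(C_n,k_n^*)=P_n(C_n,k_n^*)$. In particular, $\hat\pi$ is a probability density, under which the lineage of $k_n^*$ has density $\pi(x_{s-1:t},\theta\mid y_{s-1:t})$.
\end{prop}
\noindent{\it Proof.} Given in Appendix A.1.

\medskip\noindent{\it Mean of the incremental weight.} The weight of AO's idealised sampler is $\ell(z)$, and $\hat p_n$ estimates it without bias.

\begin{prop}\label{p2}
In Step 1,
\[
E[\hat p_n\mid z]=p(y_t\mid x_{t-K-1},y_{s-1:t-1},\theta),\qquad
E[\hat p_n]=p(y_t\mid y_{s-1:t-1}).
\]
\end{prop}
\noindent{\it Proof.} Given in Appendix A.2.

\subsection{Backward block sampling}
\noindent{\it Artificial target and its marginal.} The target of Step 2 is
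\begin{equation}\label{check}
\check\pi(C_n,k_n,k_{n-1}^*)=P_n(C_n,k_n)\,V_{n-1}^{k_{n-1}^*}\,c_n\,\hat p_n^{-1}.
\end{equation}

\begin{prop}\label{p3}
Under \eqref{S},
\[
\check\pi(C_n,k_n,k_{n-1}^*)=P_{n-1}(C_{n-1},k_{n-1}^*)\,R_n(G_n\mid C_{n-1})\,V_n^{k_n}.
\]
In particular, $\check\pi$ is a probability density, under which the lineage of $k_{n-1}^*$ has density $\pi(x_{s:t},\theta\mid y_{s:t})$. If \eqref{S} fails, the total mass $c_nE[\hat p_n^{-1}]$ of $\check\pi$ is less than one.
\end{prop}
\noindent{\it Proof.} Given in Appendix A.3.

\medskip\noindent{\it Mean of the incremental weight.} The idealised weight is now $\ell(z)^{-1}$.

\begin{prop}\label{p4}
In Step 2, under \eqref{S},
\[
E[\hat p_n^{-1}\mid z]=p(y_{s-1}\mid x_{s+K},y_{s:t},\theta)^{-1},\qquad
E[\hat p_n^{-1}]=p(y_{s-1}\mid y_{s:t})^{-1}.
\]
\end{prop}
\noindent{\it Proof.} Given in Appendix A.4.

\begin{remark}
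Written out from (a) and (b), with $k_{1:j-1}$ the ancestors of $k_j$,
\[
P_j(C_j,k_j)=\frac{\pi_j(z,u_1^{k_1},\dots,u_j^{k_j})}{M^j}
\prod_{i=1}^j\prod_{m\ne k_i}V_{i-1}^{a_{i-1}^m}\,q_i\bigl(u_{i-1}^{a_{i-1}^m},u_i^m\bigr).
\]
The proofs never use this expression. It shows that Propositions \ref{p1} and \ref{p3} give AO's full factorizations, and not only the marginals. In Propositions \ref{p2} and \ref{p4} we state the conditional and unconditional means separately, as AO derive them in their proofs; their printed statements merge the two.
\end{remark}

\subsection{Particle simulation smoother}
By Propositions \ref{p1} and \ref{p3}, the pair $(C_r,k_r^*)$ has density $P_r$ under the artificial target of either step. One statement therefore justifies both smoothers.

\begin{prop}\label{p5}
Under $P_r$, for $1\le j<r$,
\begin{equation}\label{cond}
P_r(k_j=m\mid C_j,k_{j+1:r},U_{j+1:r})
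=\frac{V_j^m\,\gamma_{j+1}(u_j^m,U_{j+1})}{\sum_{i=1}^MV_j^i\,\gamma_{j+1}(u_j^i,U_{j+1})}.
\end{equation}
If $(C_r,k_r^*)\sim P_r$ and $k_{r-1}^*,\dots,k_1^*$ are drawn successively by \eqref{smooth}, then $(z,u_1^{k_1^*},\dots,u_r^{k_r^*})$ has density $\pi_r$.
\end{prop}
\noindent{\it Proof.} Given in Appendix A.5.

\begin{remark}
AO state this proposition for Step 1, and describe the product of the successive kernels as the conditional law of the indices given the whole cloud. Given all parent indices, however, a lineage is determined by its last index. The product has to be read as the law of the smoother's draws, and the second assertion above is what justifies it. Also, the observation in the transition density from time $\tau$ to $\tau+1$ is $y_\tau$, as at the end of their proof, rather than the printed $y_{\tau+1}$.
\end{remark}

\subsection{Comparison of the incremental weights}
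Let $w=v_n(U_{n-1},U_n)$. The simple rolling-window sampler of AO, which refreshes no block, has forward weight $w$ when it uses the proposal $q_n$. Its backward weight $g_\theta(y_{s-1}\mid x_{s-1},x_s)^{-1}$ equals $w^{-1}$ when $q_n$ is the reversed transition $b_\theta$. AO observe numerically that double-block weights degenerate less than these. Our proof gives a corresponding inequality as a by-product.

\begin{prop}\label{p6}
For all $M$ and $K$ and every convex $\varphi:[0,\infty)\to\mathbb R$,
\begin{align*}
E\varphi(\ell(z))&\le E\varphi(\hat p_n)\le E\varphi(w)&&\text{in Step 1},\\
E\varphi(\ell(z)^{-1})&\le E\varphi(\hat p_n^{-1})\le E\varphi(w^{-1})&&\text{in Step 2, under \eqref{S}}.
\end{align*}
\end{prop}
\noindent{\it Proof.} Given in Appendix A.6.

\medskip\noindent
In particular, for a posterior input, the variance of the double-block incremental weight lies between those of the idealised and simple weights.

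\section{Conclusion}
The validity of double-block sampling reduces to importance weighting of one retained particle, followed by conditioning on the cloud. Multiplying by the resulting mean weight adds an observation, and dividing by it removes one. The first operation is always valid, and the second is valid exactly under \eqref{S}. The same conditioning justifies the smoother and shows that the incremental weights are Rao--Blackwellized one-particle weights.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Andrieu, C., A. Doucet and R. Holenstein (2010). Particle Markov chain Monte Carlo methods. \emph{J. R. Statist. Soc. B} 72, 269--342.
\item Awaya, N. and Y. Omori (2017). Particle rolling MCMC with double-block sampling. arXiv:1709.09280. Numbering refers to the version with this title.
\item Cardoso, G., E. Moulines and J. Olsson (2022). Particle-based, rapid incremental smoother meets particle Gibbs. arXiv:2209.10351.
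\item Chopin, N., P. E. Jacob and O. Papaspiliopoulos (2013). SMC$^2$: an efficient algorithm for sequential analysis of state space models. \emph{J. R. Statist. Soc. B} 75, 397--426.
\item Chopin, N., J. Ridgway, M. Gerber and O. Papaspiliopoulos (2015). Towards automatic calibration of the number of state particles within the SMC$^2$ algorithm. arXiv:1506.00570.
\item Chopin, N. and S. S. Singh (2015). On particle Gibbs sampling. \emph{Bernoulli} 21, 1855--1883.
\item Del Moral, P., R. Kohn and F. Patras (2014). On particle Gibbs Markov chain Monte Carlo models. arXiv:1404.5733.
\item Doucet, A., M. Briers and S. S\'en\'ecal (2006). Efficient block sampling strategies for sequential Monte Carlo methods. \emph{J. Comput. Graph. Statist.} 15, 693--711.
\item Finke, A. (2015). \emph{On Extended State-Space Constructions for Monte Carlo Methods}. PhD thesis, University of Warwick.
\item Finke, A., A. M. Johansen, A. Lee and L. M. Murray (2026). Resampling in conditional SMC algorithms. arXiv:2606.25603.
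\item Lyons, R., R. Pemantle and Y. Peres (1995). Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. \emph{Ann. Probab.} 23, 1125--1138.
\item Whiteley, N. (2010). Discussion of Andrieu, Doucet and Holenstein (2010). \emph{J. R. Statist. Soc. B} 72, 306--307.
\end{list}}

\appendix
\section{Proofs}
\subsection{Proof of Proposition \ref{p1}}
All the propositions rest on the next lemma.

\begin{lem}\label{lem}
For $j=1,\dots,n$,
\begin{align}
Q_j(C_j\mid k_j)&=Q_j(C_j)=P_{j-1}(C_{j-1})\,R_j(G_j\mid C_{j-1}),\label{L1}\\
P_j(C_j,k_j)&=Q_j(C_j)\,\frac{\hat p_j}{c_j}\,V_j^{k_j},\label{L2}\\
P_j(k_j\mid C_j)&=V_j^{k_j}.\label{L3}
\end{align}
\end{lem}

\begin{proof}
Identity \eqref{L3} is trivial for $j=0$. Assume it for $j-1$.

Under $Q_j$, the pair $(C_{j-1},k_{j-1})$ has density $P_{j-1}$ and is independent of $k_j$. So, given $(C_{j-1},k_j)$, the parent $k_{j-1}$ of the retained particle has law $V_{j-1}$. Its state $U_j$ plays no part in $C_{j-1}$, and can be drawn afterwards from $q_j(u_{j-1}^{k_{j-1}},\cdot)$. The retained particle is therefore an offspring of $C_{j-1}$, like the other $M-1$ particles and independent of them. This holds whatever the value of $k_j$, which proves \eqref{L1}.

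By \eqref{rec}, the density of the input path under $P_j$ is its density under $Q_j$ times $v_j(U_{j-1},U_j)/c_j=v_j^{k_j}/c_j$. Given the path, the two constructions are identical. Since $k_j$ is uniform, \eqref{L1} gives
\[
P_j(C_j,k_j)=Q_j(C_j,k_j)\,\frac{v_j^{k_j}}{c_j}
=Q_j(C_j)\,\frac{v_j^{k_j}}{Mc_j}
=Q_j(C_j)\,\frac{\hat p_j}{c_j}\,V_j^{k_j}.
\]
This is \eqref{L2}. Only the last factor depends on $k_j$, and it sums to one, so \eqref{L3} holds for $j$.
\end{proof}

\noindent{\it Proof of Proposition \ref{p1}.}
By \eqref{L1}, the condition $k_n=1$ can be dropped from \eqref{hat}. Then \eqref{L2} says that $\hat\pi=P_n$, and \eqref{lineage} gives the marginal. \qed

\subsection{Proof of Proposition \ref{p2}}
Taking the marginal of $z$ on each side of $\hat\pi=P_n$ gives
\[
\pi_{n-1}(z)\,E[\hat p_n\mid z]/c_n=\pi_n(z).
\]
Thus $E[\hat p_n\mid z]=\ell(z)$ by \eqref{bayes}, and integration over $z$ gives $E[\hat p_n]=c_n$. \qed

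\subsection{Proof of Proposition \ref{p3}}
Substitute \eqref{L2} in \eqref{check}, and then use \eqref{L1} for $j=n$ and \eqref{L3} for $j=n-1$:
\begin{align*}
\check\pi(C_n,k_n,k_{n-1}^*)
&=\mathbf 1\{\hat p_n>0\}\,Q_n(C_n)\,V_{n-1}^{k_{n-1}^*}\,V_n^{k_n}\\
&=\mathbf 1\{\hat p_n>0\}\,P_{n-1}(C_{n-1},k_{n-1}^*)\,R_n(G_n\mid C_{n-1})\,V_n^{k_n}.
\end{align*}
Under \eqref{S} we have $\hat p_n\ge v_n^{k_n}/M>0$ almost surely under $Q_n$, so the indicator can be removed. Integrating out $k_n$ and $G_n$ leaves $P_{n-1}$, and \eqref{lineage} gives the marginal.

In general, the first line shows that $\check\pi$ has mass $Q_n(\hat p_n>0)$. By \eqref{L1} this equals $1-E_{Q_n}[\rho^M]$, where $\rho$ is the probability, given $C_{n-1}$, that an offspring has weight zero. If \eqref{S} fails, then $E_{Q_n}[\rho]=Q_n(v_n^{k_n}=0)>0$, so the mass is less than one. \qed

\subsection{Proof of Proposition \ref{p4}}
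Taking the marginal of $z$ in Proposition \ref{p3} gives
\[
\pi_n(z)\,c_n\,E[\hat p_n^{-1}\mid z]=\pi_{n-1}(z).
\]
Thus $E[\hat p_n^{-1}\mid z]=\ell(z)^{-1}$ by \eqref{bayes}, and integration over $z$ gives $E[\hat p_n^{-1}]=c_n^{-1}$. \qed

\subsection{Proof of Proposition \ref{p5}}
By \eqref{rec}, $\pi_r$ is the product of $\pi_j$, the factor $\gamma_{j+1}(U_j,U_{j+1})$, and a function of $(z,U_{j+1:r})$. The first $j$ generations use the input path only through $(z,U_{1:j})$, and $k_{j+1:r}$ are independent and uniform. Hence, for some function $h$, the density of $(C_j,k_{j:r},U_{j+1:r})$ under $P_r$ is
\[
P_j(C_j,k_j)\,\gamma_{j+1}(u_j^{k_j},U_{j+1})\,h(z,U_{j+1:r}).
\]
By \eqref{L3}, as a function of $k_j$ this is proportional to $V_j^{k_j}\gamma_{j+1}(u_j^{k_j},U_{j+1})$, which proves \eqref{cond}.

The rest is the usual partially collapsed Gibbs argument (Whiteley, 2010). Put $U_j^*=u_j^{k_j^*}$. We claim that $(C_j,k_{j:r}^*,U_{j:r}^*)$ has the law of $(C_j,k_{j:r},U_{j:r})$ under $P_r$. For $j=r$ this is the hypothesis. If it holds for $j+1$, delete $G_{j+1}$ from both vectors. By \eqref{smooth} and \eqref{cond}, the index and state at generation $j$ are then appended to both by the same kernel, so the claim holds for $j$. The case $j=1$ gives $(z,U_{1:r}^*)\sim\pi_r$. \qed

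\subsection{Proof of Proposition \ref{p6}}
The left inequalities follow from Propositions \ref{p2} and \ref{p4} by the conditional Jensen inequality. In Step 1, each of $w$ and $\hat p_n$ has the same law as under $Q_n$, where $w=v_n^{k_n}$. By \eqref{L1} and \eqref{L3},
\[
E_{Q_n}[w\mid C_n]=\frac1M\sum_{m=1}^Mv_n^m=\hat p_n,\qquad
E_{P_n}[w^{-1}\mid C_n]=\sum_{m=1}^M\frac{V_n^m}{v_n^m}=\hat p_n^{-1}.
\]
The second identity needs every $v_n^m$ to be positive. By \eqref{S} and \eqref{L1} this holds almost surely under $Q_n$, and hence under $P_n$ by \eqref{L2}. The conditional Jensen inequality now gives the right inequalities. \qed

\end{document}
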